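# Collective decoding in relay arrays with global noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian relay array of Alamino and Saad, in which $L$ relays without delay and the final receiver share a global noise, is studied at high signal-to-noise ratio $P$. We take unit gains, a $1/L$ scaling of the relay outputs, fixed noise ratios and unrestricted real codebooks. As $P$ and $L$ grow, the capacity is shown to approach the cut-set bound, whatever the local noise at the relays, and to exceed the amplify-and-forward rate by up to half a bit. No relay needs to be able to decode, because the average of the relay outputs performs the decoding. The approach can, however, be very slow. For non-zero local noise and $L\ge P^2$, the gap at the point where the two cuts balance lies between constant multiples of $(\ln P)^{-5}$ and $(\ln\ln P/\ln P)^{1/2}$. For slightly weaker global noise it lies between two powers of $P$ whose exponents vanish at that point. The lower bounds on the gap hold for all codes, even if the relays have unlimited look-ahead.

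## I. Introduction

Relaying is one of the simplest forms of cooperation in multi-user communication, yet its limits are known in few cases. Cover and El Gamal [1] found the capacity of the degraded Gaussian channel for the *classical relay channel* (CRC), in which the relay uses only past symbols. A *relay-without-delay* (RWD) may also use the present symbol. For some Gaussian channels this allows instantaneous amplification to reach capacity [2,3].

Alamino and Saad [4] extended the RWD to a *relay array*, with a local noise at each unit and a global noise common to the units and the receiver. They used the replica method to study low-density parity-check codes with relays that forward the sign of each symbol, and found that the benefit of adding units levels off. This raises the question of how much a large array can gain from better relay functions.

Two standard strategies are available. Amplify-and-Forward (A&F) averages out the local noise but amplifies the global noise together with the signal. Decode-and-Forward (D&F) removes both, but only at rates that a single noisy unit can decode. For related channels, Gomadam and Jafar [5] optimised A&F under correlated noise. Capacity is known to within a constant for symmetric arrays with independent noises and no direct link [6], and for one relay with correlated noise [7]. Guo, Draper and Yu [8] exploit common noise by modular quantisation when the relays have separate digital links. To our knowledge, no previous scheme approaches the cut-set bound of the array of [4] at high signal-to-noise ratio (SNR) when the units cannot decode.

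We construct such a scheme, for unit gains and fixed noise ratios, in the limit of high SNR and many units. Each unit applies a deconvolved decoder to its input. Its own output is very noisy, but the average formed by the channel is close to the decoded word. We then prove a converse for arbitrary codes. When there is local noise, the two cuts balance and the number of units is at least the square of the SNR, the gap to the cut-set bound cannot close faster than an inverse power of the logarithm of the SNR.

Several ingredients come from elsewhere. Quantising to remove noise goes back to Witsenhausen [9], and sawtooth relay functions appear in [10]. We also use Fourier deconvolution [11], computation by superposition [12] and random codes in a large cube [13]. The converse adapts an idea of Klartag [14], who confined a complex martingale to a fibre of a holomorphic map.

Section II describes the model, and Section III constructs the collective decoder. Section IV derives the high-SNR capacity, applies it to the single relay and proves the converse for large arrays. Section V gives the conclusions.

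## II. The Model

### A. Codes and Notation

A code of length $n$ maps a uniform message to a codeword $\mathbf t\in\mathbb R^n$. Capacity is the supremum of the rates, in nats per symbol, that can be achieved with vanishing average error probability. Power constraints are averaged over messages, noise and time.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $h$ for differential entropy. The operator $T_s$ is convolution with the Gaussian law $\mathcal N(0,sI)$. Positive constants $K,c$ depend only on the noise ratios defined below and may change from line to line.

We will need an elementary continuity estimate, similar to those of [15].

**Lemma 1.** *Let $S,\mathbf a,\mathbf e$ have any joint law, with $\mathbf a,\mathbf e\in\mathbb R^n$ square integrable. Let $\mathbf w,\mathbf w'$ be standard Gaussian vectors, independent of these and of each other. For every $\theta>0$,*
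$$
\big|I(S;\mathbf a+\mathbf e+\mathbf w)-I(S;\mathbf a+\mathbf w)\big|\le \frac{n\theta}2+I(\mathbf e;\mathbf e+\sqrt\theta\,\mathbf w').
$$
*In particular, the left side is at most $(n\,\mathbb E|\mathbf e|^2)^{1/2}$.*

*Proof.* Put $\mathbf b=\mathbf a+\mathbf w+\sqrt\theta\,\mathbf w'$. Then
$$
I(S;\mathbf a+\mathbf w)-I(S;\mathbf b)=I(S;\mathbf w'|\mathbf b)\le I(\mathbf w';\mathbf w+\sqrt\theta\,\mathbf w')\le n\theta/2 .
$$
Since $\mathbf b$ is the sum of $\mathbf a+\mathbf e+\mathbf w$ and $\sqrt\theta\,\mathbf w'-\mathbf e$,
$$
I(S;\mathbf b)\le I(S;\mathbf a+\mathbf e+\mathbf w)+h(\sqrt\theta\,\mathbf w'-\mathbf e)-h(\sqrt\theta\,\mathbf w').
$$
The entropy difference equals $I(\mathbf e;\mathbf e+\sqrt\theta\,\mathbf w')$. Replacing $(\mathbf a,\mathbf e)$ by $(\mathbf a+\mathbf e,-\mathbf e)$ gives the other sign. Finally, $I(\mathbf e;\mathbf e+\sqrt\theta\,\mathbf w')\le\mathbb E|\mathbf e|^2/2\theta$, and we optimise over $\theta$. ∎

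Averaging and Jensen's inequality show that the lemma also holds for conditional mutual informations.

### B. The Relay Array

We use the array of [4] with unit gains and the $1/L$ scaling adopted there for large arrays. Relay $i$ receives $\mathbf r_i$ and sends $\mathbf t_i$, and the final receiver obtains $\mathbf r$:
$$
\mathbf u=\mathbf t+\boldsymbol\nu_0,\qquad
\mathbf r_i=\mathbf u+\boldsymbol\nu_i,\qquad
\mathbf r=\mathbf u+\frac1L\sum_{i=1}^L\mathbf t_i+\boldsymbol\nu. \tag{1}
$$
The noises are independent, white and Gaussian. The global noise $\boldsymbol\nu_0$ has variance $\lambda>0$, each local noise $\boldsymbol\nu_i$ has variance $\eta\ge0$, and $\boldsymbol\nu$ has variance 1. The sender and each relay have power at most $P$. In the units of [4], $P=1/\sigma^2$, $\sigma_0^2=\lambda\sigma^2$ and $\sigma_i^2=\eta\sigma^2$.

A relay symbol may depend on the past received symbols, on the past and present ones, or on the whole block (unlimited look-ahead). The corresponding capacities satisfy
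$$
\mathcal C_{\rm CRC}\le\mathcal C_{\rm RWD}\le\mathcal C_{\rm LA}.
$$

The output depends on $\mathbf t$ only through $\mathbf u$, and $\mathbf r-\boldsymbol\nu$ has power at most $(\sqrt{P+\lambda}+\sqrt P)^2\le4P+2\lambda$. These two cuts give
$$
\mathcal C_{\rm LA}\le\tfrac12\ln\big(1+\min\{P/\lambda,\;4P+2\lambda\}\big)\le\mathcal C_*+K/P, \tag{2}
$$
where
$$
\mathcal C_*=\tfrac12\ln\big(P\min\{1/\lambda,\,4\}\big).
$$
The cuts balance at $\lambda=1/4$.

For comparison, A&F with $\mathbf t_i=\beta\mathbf r_i$ requires $|\beta|<1$ and has SNR $(1+\beta)^2P/[1+(1+\beta)^2\lambda+\beta^2\eta/L]$. Any scheme in which a unit decodes the message is limited by that unit's channel. Hence
$$
R_{\rm A\&F}\le\tfrac12\ln\Big(1+\frac P{\lambda+1/4}\Big),\qquad
R_{\rm D\&F}\le\tfrac12\ln\Big(1+\frac P{\lambda+\eta}\Big). \tag{3}
$$
For $\lambda=1/4$ and $\eta\ge1/4$, both are asymptotically at least half a bit below $\mathcal C_*$.

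## III. Collective Decoding

If every unit applies a function $F$, the average of their outputs approaches $T_\eta F(\mathbf u)$. We therefore seek a bounded $F$ for which $T_\eta F$ decodes a code designed for the global noise alone.

Let $d$ be a large integer, and let $0<\delta\le1$ satisfy $\delta^2d\ge100\ln d$. Define
$$
\ell=e^{\delta^2d/16},\qquad v=\lambda(1+\delta)^3,\qquad \kappa=3+2\eta/\lambda,\qquad \Lambda=e^{\kappa d}.
$$
Draw $M=\lceil\ell^d(2\pi ev)^{-d/2}\rceil$ words independently and uniformly from $[-\ell/2,\ell/2]^d$. Let $\mathbf x$ be a uniformly chosen word of this codebook.

**Lemma 2.** *There is a function $F:\mathbb R^d\to\mathbb R^d$, depending on the codebook, such that $|F|\le\Lambda$ and, on average over codebooks,*
$$
\mathbb E\min\{1,|T_\eta F(\mathbf x+\boldsymbol\nu_0)-\mathbf x|\}\le7\sqrt d/\ell .
$$

*Proof.* Write $\mathbf u=\mathbf x+\boldsymbol\nu_0$, $p=\ell^{-2}=e^{-\delta^2d/8}$ and $R=(1+\delta)\sqrt{\lambda d}$. A ball of radius $R$ has volume $V\le(2\pi e\lambda)^{d/2}(1+\delta)^d$. Let $\Theta(\mathbf y)$ be the word within distance $R$ of $\mathbf y$ if there is exactly one, and $0$ otherwise.

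A given point lies within $R$ of one of the other $M-1$ words with probability at most
$$
(M-1)V\ell^{-d}\le(1+\delta)^{-d/2}\le p.
$$
By Chernoff's bound, each of the events $\chi^2_d>(1+\delta)d$ and $\chi_d^2<(1-\delta)d$ has probability at most $p$. Thus $\Theta$ errs with probability at most $2p$ even under noise of variance $\lambda(1+\delta)$. An error has size at most $\sqrt d\,\ell$, so Jensen's inequality gives
$$
\mathbb E|T_{\lambda\delta}\Theta(\mathbf u)-\mathbf x|\le2\sqrt d/\ell. \tag{4}
$$

Let $\mathcal E$ be the event that $(1-\delta)\lambda d\le|\boldsymbol\nu_0|^2\le R^2$ and no other word lies within $R$ of $\mathbf u$. Its complement has probability at most $3p$. For a fixed codebook, at most one word contributes to the density of $\mathbf u$ restricted to $\mathcal E$ at any point. This restricted density is therefore at most
$$
\rho=M^{-1}(2\pi e\lambda)^{-d/2}e^{\delta d/2}.
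$$
By convolution, the same bound holds for $\mathbf u+\boldsymbol\nu_1$ on $\mathcal E$. Also $\int|\Theta|^2\le d\ell^2MV$, whence
$$
\rho\int|\Theta|^2\le d\ell^2e^{3\delta d/2}. \tag{5}
$$

Define $F_0$ by its Fourier transform,
$$
\hat F_0(\xi)=\mathbf 1\{|\xi|^2\le2d/\lambda\}\;e^{(\eta-\lambda\delta)|\xi|^2/2}\,\hat\Theta(\xi).
$$
Since $T_s$ multiplies Fourier transforms by $e^{-s|\xi|^2/2}$, Plancherel's identity gives
$$
\int|T_\eta F_0-T_{\lambda\delta}\Theta|^2\le e^{-2\delta d}\int|\Theta|^2,\qquad
\int|F_0|^2\le e^{2\eta d/\lambda}\int|\Theta|^2.
$$
The first bound, (5) and the Cauchy–Schwarz inequality yield
$$
\mathbb E\big[|T_\eta F_0(\mathbf u)-T_{\lambda\delta}\Theta(\mathbf u)|;\mathcal E\big]\le\sqrt d\,\ell e^{-\delta d/4}\le\sqrt d/\ell. \tag{6}
$$
Set $F=F_0\mathbf 1\{|F_0|\le\Lambda\}$. Then $|F_0-F|\le|F_0|^2/\Lambda$, so the second bound and (5) yield
$$
\mathbb E\big[|T_\eta(F_0-F)(\mathbf u)|;\mathcal E\big]\le d\ell^2e^{-3d/2}\le\sqrt d/\ell. \tag{7}
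$$
Adding (4), (6), (7) and $3p$ proves the lemma. ∎

The local noise enters only through the amplitude $\Lambda$. This costs negligible power when $\sqrt P\gg\Lambda$, and the resulting fluctuations average out when $\sqrt L\gg\Lambda$.

## IV. High-SNR Analysis

Put $Q=\min\{L,P\}$ if $\eta>0$, and $Q=P$ if $\eta=0$.

**Theorem 1.** *Fix $\lambda>0$ and $\eta\ge0$. For all sufficiently large $Q$,*
$$
\mathcal C_*-K\sqrt{\frac{\ln\ln Q}{\ln Q}}\;\le\;\mathcal C_{\rm RWD}\;\le\;\mathcal C_{\rm LA}\;\le\;\mathcal C_*+\frac KP .
$$

*Proof.* The upper bound is (2). For the lower bound, we split each symbol into a coarse and a fine part. The coarse part is demodulated and forwarded at once, so that it adds coherently to the direct signal. The fine part is decoded collectively and forwarded one block later.

*The scheme.* Use Lemma 2 with $d=\lfloor\ln Q/4\kappa\rfloor$, so that $\Lambda/\sqrt Q\le e^{-\kappa d}\le1/\ell$. Put $\Delta=\ell+2d$ and $P_0=(\sqrt P-5\Lambda)^2$. In block $j$, of length $d$, the sender transmits
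$$
\mathbf t_j=\Delta\mathbf m_j+\mathbf x_j.
$$
Here $\mathbf x_j$ is a uniform word of the codebook, and the coordinates of $\mathbf m_j$ are $\mathcal N(0,P_0/\Delta^2)$ variables rounded to the nearest integer. All these choices are independent.

Relay $i$ rounds $\mathbf r_{i,j}/\Delta$ coordinatewise to $\hat{\mathbf m}_{i,j}$, keeps the remainder $\mathbf y_{i,j}=\mathbf r_{i,j}-\Delta\hat{\mathbf m}_{i,j}$, and sends
$$
\mathbf t_{i,j}=\mathbf r_{i,j}-2\mathbf y_{i,j}+2F(\mathbf y_{i,j-1}). \tag{8}
$$
Each output symbol uses only the present input symbol and the preceding block. The root mean square amplitude is at most $\sqrt{P_0}+\Delta$ at the sender and $\sqrt{P_0}+2\Delta+\sqrt{\lambda+\eta}+2\Lambda$ at a relay. Both are below $\sqrt P$ for every codebook.

Substituting (8) in (1) cancels the direct copy of the global noise:
$$
\mathbf r_j=2\mathbf s_j+\mathbf e_j+\boldsymbol\nu_j,\qquad \mathbf s_j=\Delta\mathbf m_j+\mathbf x_{j-1},
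$$
$$
\mathbf e_j=\frac1L\sum_i\Big[2\Delta(\hat{\mathbf m}_{i,j}-\mathbf m_j)-\boldsymbol\nu_{i,j}+2\big(F(\mathbf y_{i,j-1})-\mathbf x_{j-1}\big)\Big].
$$

*The error term.* A coordinate is rounded wrongly only if its noise has modulus at least $d$, which has probability at most $2e^{-cd^2}$. The error in $\Delta\hat{\mathbf m}$ is then at most $\Delta$ plus that modulus. Since $\Delta,\Lambda\le e^{\kappa d}$, we may replace $\hat{\mathbf m}_{i,j}$ by $\mathbf m_j$, and $\mathbf y_{i,j-1}$ by $\mathbf x_{j-1}+\boldsymbol\nu_{0,j-1}+\boldsymbol\nu_{i,j-1}$, at a cost of at most $1/\ell$ in $L^2$.

After this replacement, the values of $F$ are conditionally independent given $\mathbf x_{j-1}+\boldsymbol\nu_{0,j-1}$, with mean $T_\eta F(\mathbf x_{j-1}+\boldsymbol\nu_{0,j-1})$. Their average fluctuates by at most $\Lambda/\sqrt L$ in $L^2$, and that of the $\boldsymbol\nu_{i,j}$ by $\sqrt{\eta d/L}$. Both fluctuations vanish if $\eta=0$. Lemma 2 now gives
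$$
\mathbb E\min\{1,|\mathbf e_j|\}\le K\sqrt d/\ell,\qquad \mathbb E|\mathbf e_j|^2\le K\Lambda^2.
$$

Take $\theta=\ell^{-1/2}$. The event $|\mathbf e_j|>\theta$ has probability at most $q=K\sqrt d\,\theta<1/2$. Conditioning on this event and on its complement, and writing $H_2$ for the binary entropy,
$$
I(\mathbf e_j;\mathbf e_j+\sqrt\theta\,\mathbf w')\le H_2(q)+\frac\theta2+\frac{qd}2\ln\Big(1+\frac{K\Lambda^2}{qd\theta}\Big)\le Kd^{5/2}\theta .
$$
Conditioning on the codebook can only decrease the left side. All informations below are conditional on the codebook. By Lemma 1,
$$
I(\mathbf s_j;\mathbf r_j)\ge I(\mathbf s;2\mathbf s+\boldsymbol\nu)-Kd^{5/2}\ell^{-1/2}, \tag{9}
$$
where $\mathbf s=\Delta\mathbf m+\mathbf x$ has the law of $\mathbf s_j$.

*The ideal channel.* The chain rule gives
$$
I(\mathbf s;2\mathbf s+\boldsymbol\nu)=I(\mathbf m;2\mathbf s+\boldsymbol\nu)+I(\mathbf x;2\mathbf x+\boldsymbol\nu).
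$$
Rounding $(2\mathbf s+\boldsymbol\nu)/2\Delta$ recovers each coordinate of $\mathbf m$ with mean absolute error at most $e^{-cd^2}$. An integer variable with mean modulus $\mu\le1$ has entropy $O(\sqrt\mu)$. Also, rounding a variable to the integers gives an entropy at least equal to its differential entropy. Hence
$$
I(\mathbf m;2\mathbf s+\boldsymbol\nu)\ge\tfrac d2\ln(2\pi eP_0)-d\ln\Delta-1/\ell .
$$

Let $\phi$ be the standard Gaussian density. Each word other than $\mathbf x$ contributes on average at most $(2\ell)^{-d}/M$ to the density of $2\mathbf x+\boldsymbol\nu$. Jensen's inequality therefore gives
$$
I(\mathbf x;2\mathbf x+\boldsymbol\nu)\ge\mathbb E\ln\frac{\phi(\boldsymbol\nu)}{\phi(\boldsymbol\nu)/M+(2\ell)^{-d}}\ge d\ln2\ell-\tfrac d2\ln2\pi e-J,
$$
where
$$
J=\mathbb E\ln\Big(1+(4v)^{d/2}e^{(d-|\boldsymbol\nu|^2)/2}\Big).
$$

*The rate.* Fix a codebook for which $I(\mathbf s_j;\mathbf r_j)$ is at least its average. Group $b$ blocks into a frame, omitting $F$ in the first block. Frames are independent uses of a memoryless channel. Since $\mathbf s_2,\dots,\mathbf s_b$ are independent, a frame carries information at least $\sum_{j=2}^bI(\mathbf s_j;\mathbf r_j)$.

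Apply the channel coding theorem with power constraints to the frames, and let $b\to\infty$. Using (9), $\ln(\Delta/\ell)\le2d/\ell$ and $\ln(P/P_0)\le K/\ell$, we obtain
$$
\mathcal C_{\rm RWD}\ge\tfrac12\ln4P-J/d-Kd^2e^{-\delta^2d/32}. \tag{10}
$$
The inequality $\ln(1+e^{x+y})\le\ln2+x^++y^+$ gives
$$
J/d\le\tfrac12(\ln4\lambda)^++3\delta/2+2/\sqrt d.
$$
Since $\mathcal C_*=\frac12\ln4P-\frac12(\ln4\lambda)^+$, the choice $\delta=10\sqrt{\ln d/d}$ completes the proof. ∎

Thus a large array of noisy units without delay has the same high-SNR capacity as one relay with no local noise and unlimited look-ahead. By (3), its gain over A&F is asymptotically at least $\frac12\ln(1+\min\{4\lambda,1/4\lambda\})$, which is half a bit at $\lambda=1/4$.

### A. The Relay Channel

For $L=1$ and $\eta=0$, equation (1) is the degraded channel used in [4] to compare the RWD with the CRC. Its CRC capacity is [1]
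$$
\mathcal C_0=\begin{cases}\frac12\ln\big(1+4P/(1+\lambda)^2\big),&\lambda<1,\\[2pt]\frac12\ln(1+P/\lambda),&\lambda\ge1.\end{cases}
$$
A single relay observing $\mathbf u$ can simulate the whole array using private randomness, and the average of the $\mathbf t_i$ has power at most $P$. The converse in [1] is a cut-set bound and allows such randomness. Hence $\mathcal C_{\rm CRC}\le\mathcal C_0$ for all $L$ and $\eta$, with equality when $\eta=0$. Theorem 1 and (2) now give the following.

**Corollary.** *For fixed $0<\lambda<1$ and $\eta\ge0$,*
$$
\liminf_{Q\to\infty}\,(\mathcal C_{\rm RWD}-\mathcal C_{\rm CRC})\ge\ln(1+\lambda)-\tfrac12(\ln4\lambda)^+>0 .
$$
*If $\eta=0$, the difference converges to this value. If $\eta=0$ and $\lambda\ge1$, then $\mathcal C_{\rm CRC}=\mathcal C_{\rm RWD}=\mathcal C_{\rm LA}$ for every $P$.*

For the single relay, the high-SNR advantage of removing the delay is largest at $\lambda=1/4$, where it equals $\ln(5/4)$. The numerical results of [4] place the advantage at large $\lambda$. The likelihood used there treats the global noise at the relay and at the receiver as independent, and so describes a different channel.

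### B. Large Relay Array

We now show that the slow convergence in Theorem 1 cannot be removed by a better code.

**Theorem 2.** *Fix $\eta>0$ and let $L\ge P^2$. There are positive constants $c,K,\omega_0$, depending only on $\eta$, with the following properties.*

*(a) If $\lambda=1/4$ and $P$ is sufficiently large, then*
$$
\mathcal C_*-K\sqrt{\frac{\ln\ln P}{\ln P}}\le\mathcal C_{\rm RWD}\le\mathcal C_{\rm LA}\le\mathcal C_*-\frac c{(\ln P)^5}.
$$

*(b) If $\lambda=e^{-\omega}/4$ with $0<\omega\le\omega_0$, and $P$ is sufficiently large in terms of $\omega$ and $\eta$, then*
$$
\mathcal C_*-P^{-c\omega^2}\le\mathcal C_{\rm RWD}\le\mathcal C_{\rm LA}\le\mathcal C_*-P^{-K\sqrt\omega}.
$$

Throughout the proof, $\lambda=e^{-\omega}/4$ with $0\le\omega\le\ln2$. Thus $\mathcal C_*=\frac12\ln4P$ and $\kappa\le3+16\eta$.

**Achievability.** The first inequality in (a) is Theorem 1. For (b), take $\delta=\omega/6$ in (10), so that $4v\le e^{-\omega/2}$. With $s=\omega/2$, the inequality $\ln(1+y)\le y^s/s$ gives
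$$
J\le\frac1s\Big(\frac{(4v)^se^s}{1+s}\Big)^{d/2}\le\frac2\omega e^{-\omega^2d/16}.
$$
Since $d=\lfloor\ln P/4\kappa\rfloor$, the first inequality in (b) follows.

**The mean-field channel.** For the converse, constants depend only on $\eta$ and $P$ is large. Fix any code of length $n$, with arbitrary relay functions $\mathbf t_i=f_i(\mathbf r_i)$, and put
$$
f(\mathbf y)=\mathbf y+\frac1L\sum_if_i(\mathbf y),\qquad g=T_\eta f,\qquad\bar{\mathbf r}=g(\mathbf u)+\boldsymbol\nu.
$$
Given $\mathbf u$, the difference $\mathbf r-\bar{\mathbf r}$ is an average of $L$ independent centred vectors. Its mean square is therefore at most $nP/L$, and Lemma 1 gives
$$
I(\mathbf t;\mathbf r)\le I(\mathbf t;\bar{\mathbf r})+nP^{-1/2}. \tag{11}
$$

Define the gap $\mathcal G$ and the noise leakage $\varepsilon$ by
$$
\mathcal G=\mathcal C_*-\tfrac1nI(\mathbf t;\bar{\mathbf r}),\qquad\varepsilon=\tfrac1nI(\mathbf u;\bar{\mathbf r}|\mathbf t)+\tfrac1P .
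$$
We have $I(\mathbf t;\bar{\mathbf r})=I(\mathbf u;\bar{\mathbf r})-I(\mathbf u;\bar{\mathbf r}|\mathbf t)$ and $\mathbb E|g(\mathbf u)|^2\le n(4P+2\lambda)$. Hence
$$
\varepsilon\le\mathcal G+K/P. \tag{12}
$$

A code with a small gap must therefore leak little noise. We will show that the Jacobian of $g$ then has low effective rank, even at complex points. This allows extra noise to be added to $\mathbf u$ while hardly changing $g(\mathbf u)$, which conflicts with a rate close to the other cut.

Let $\mathbf B_s$ be a Brownian motion in $\mathbb C^n$, independent of everything else, whose real and imaginary parts are independent standard Brownian motions. Write $\nabla g$ for the complex Jacobian matrix.

**Lemma 3.** *The map $g$ extends to an entire function on $\mathbb C^n$. For $0\le s\le\eta/4$,*
$$
\mathbb E|g(\mathbf u+\mathbf B_s)|^2+\mathbb E\|\nabla g(\mathbf u+\mathbf B_s)\|^2\le KnP .
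$$

*Proof.* The power constraints give $\mathbb E|f(\mathbf r_1)|^2\le KnP$. Condition on $\mathbf t$. The Gaussian integral defining $T_\eta f(\mathbf z)$ is a continuous functional of $f\in L^2(\mathcal N(\mathbf t,(\lambda+\eta)I))$, locally uniformly in $\mathbf z\in\mathbb C^n$. Thus $g$ is entire, and $T_\eta$ may be applied term by term to an orthogonal expansion of $f$.

Let $H^{(v)}_\alpha$ be the Hermite polynomials with generating function $\exp(\mathbf w\cdot\mathbf y-v\,\mathbf w\cdot\mathbf w/2)$, and expand $f(\mathbf t+\cdot)$ in the $H_\alpha^{(\lambda+\eta)}$. The operator $T_\eta$ maps $H^{(\lambda+\eta)}_\alpha$ to $H^{(\lambda)}_\alpha$. The coordinates of $\mathbf y=\boldsymbol\nu_0+\mathbf B_s$ satisfy $\mathbb Ey_j^2=\lambda$ and $\mathbb E|y_j|^2=\lambda+2s$, so the generating function gives
$$
\mathbb E\,H^{(\lambda)}_\alpha(\mathbf y)\overline{H^{(\lambda)}_{\alpha'}(\mathbf y)}=\delta_{\alpha\alpha'}\,\alpha!\,(\lambda+2s)^{|\alpha|}.
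$$
Put $\vartheta=(\lambda+2s)/(\lambda+\eta)<1$. The contribution of degree $k$ to $\mathbb E|f|^2$ is multiplied by $\vartheta^k$ in $\mathbb E|g|^2$. In $\mathbb E\|\nabla g\|^2$ it is multiplied by $k\vartheta^{k-1}/(\lambda+\eta)\le1/(\eta-2s)$. Averaging over $\mathbf t$ completes the proof. ∎

Define $\tau_0>0$ by $\sinh^2\tau_0=\eta$. For $0<\tau\le\tau_0/20$, put
$$
N=\lceil4\ln P/\tau_0\rceil,\qquad s=\lambda\sinh^2\tau,\qquad a=\frac{\lambda e^{-2N\tau}}{2N^2}.
$$
We measure the effective rank by
$$
\psi(\mathbf z)=\ln\det\big(I+a\nabla g(\mathbf z)^*\nabla g(\mathbf z)\big),\qquad\Psi=\mathbb E\,\psi(\mathbf u+\mathbf B_s).
$$

**Lemma 4.** $\Psi\le KN^2\varepsilon n$.

*Proof.* Let $\boldsymbol\nu_0'$ be an independent copy of $\boldsymbol\nu_0$, and set
$$
\mathbf u(\zeta)=\mathbf t+\boldsymbol\nu_0\cos\zeta+\boldsymbol\nu_0'\sin\zeta,\qquad\zeta\in\mathbb C.
$$
By rotational invariance, $(\mathbf t,\mathbf u(\zeta))$ has the law of $(\mathbf t,\mathbf u+\mathbf B_q)$ with $q=\lambda\sinh^2(\operatorname{Im}\zeta)$. In particular, for real $\zeta$ it has the law of $(\mathbf t,\mathbf u)$.

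*Interpolation.* Let $\Phi(\zeta)$ be either $g(\mathbf u(\zeta))$ or $\nabla g(\mathbf u(\zeta))$. It is entire and $2\pi$-periodic. Shifting the contour to $\operatorname{Im}\zeta=\pm\tau_0$ and using Lemma 3, its $k$th Fourier coefficient has $L^2$ norm at most $K\sqrt{nP}\,e^{-|k|\tau_0}$. At any point with $|\operatorname{Im}\zeta|\le\tau_0/4$, the sum of the terms with $|k|>N$ and its derivative therefore have mean square at most
$$
KnPe^{-N\tau_0}\le KnP^{-3}.
$$

Put $\theta_j=2\pi j/(2N+1)$ for $0\le j\le2N$. A trigonometric polynomial of degree at most $N$ is recovered from its values at these nodes by the weights
$$
b_j(\zeta)=\frac1{2N+1}\sum_{|k|\le N}e^{\mathrm ik(\zeta-\theta_j)}.
$$
Let $\beta_j=b_j(\mathrm i\tau)$ and $\gamma_j=b_j'(0)$. The $\gamma_j$ are real, and Parseval's identity gives
$$
\sum_j|\beta_j|^2\le e^{2N\tau}\le KP^{2/5},\qquad|\gamma|^2=\sum_j\gamma_j^2=\frac{N(N+1)}3\le N^2 .
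$$
Writing $A_j=\nabla g(\mathbf u(\theta_j))$, we conclude that
$$
\nabla g(\mathbf u)\boldsymbol\nu_0'=\sum_j\gamma_j\,g(\mathbf u(\theta_j))+\mathbf e, \tag{13}
$$
$$
\nabla g(\mathbf u(\mathrm i\tau))=\sum_j\beta_jA_j+E, \tag{14}
$$
with $\mathbb E|\mathbf e|^2+\mathbb E\|E\|^2\le KnP^{-2}$.

*Real points.* Let $\mathbf y_j=g(\mathbf u(\theta_j))+\mathbf w_j$, with independent standard Gaussian $\mathbf w_j$. These observations are independent given $(\mathbf t,\boldsymbol\nu_0,\boldsymbol\nu_0')$, so
$$
I\big(\boldsymbol\nu_0';(\mathbf y_j)_j\,\big|\,\mathbf t,\boldsymbol\nu_0\big)\le\sum_jI(\boldsymbol\nu_0,\boldsymbol\nu_0';\mathbf y_j|\mathbf t)\le(2N+1)\varepsilon n .
$$
By (13), the vector $|\gamma|^{-1}\sum_j\gamma_j\mathbf y_j$ equals $|\gamma|^{-1}(\nabla g(\mathbf u)\boldsymbol\nu_0'-\mathbf e)$ plus independent standard Gaussian noise. Lemma 1, conditional on $(\mathbf t,\boldsymbol\nu_0)$, removes $\mathbf e$ at a cost $Kn/P$. What remains is a linear Gaussian channel with input $\boldsymbol\nu_0'$. Hence
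$$
\tfrac12\,\mathbb E\ln\det\big(I+\lambda|\gamma|^{-2}\nabla g(\mathbf u)^{T}\nabla g(\mathbf u)\big)\le KN\varepsilon n. \tag{15}
$$

*Complex points.* Write $A=\nabla g(\mathbf u(\mathrm i\tau))$. By (14) and the Cauchy–Schwarz inequality,
$$
aA^*A\preceq\lambda N^{-2}\sum_jA_j^TA_j+2aE^*E .
$$
On positive semidefinite matrices, $X\mapsto\ln\det(I+X)$ is increasing, subadditive and at most $\operatorname{tr}X$. Each $A_j$ has the law of $\nabla g(\mathbf u)$, and $|\gamma|\le N$. Summing (15) over the $2N+1$ nodes proves the lemma. ∎

The next step uses the following form of Girsanov's theorem [16, Proposition 1]. If $\mathbf B$ is a Brownian motion and $\mathbf v$ is adapted, then the law of $\mathbf B+\int_0^{\cdot}\mathbf v_q\,dq$ has relative entropy at most $\frac12\mathbb E\int|\mathbf v_q|^2dq$ with respect to Wiener measure. The conversion of a diffusion coefficient into a drift below follows [17].

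**Lemma 5.** *For $0<\tau\le\tau_0/20$,*
$$
\frac1nI(\mathbf t;\bar{\mathbf r})\le\frac12\ln\Big(1+\frac P{\lambda\cosh^2\tau}\Big)+KN^3e^{3N\tau}\varepsilon .
$$

*Proof.* Put $s'=s(1-P^{-2})$ and define
$$
d\mathbf Z_q=\Gamma_q\,d\mathbf B_q,\qquad\mathbf Z_0=0,
$$
where $\Gamma_q=(I+a\nabla g^*\nabla g)^{-1/2}$, evaluated at $\mathbf u+\mathbf Z_q$, for $q<s'$, and $\Gamma_q=I$ for $s'\le q\le s$. The coefficient is bounded and smooth in space, so a strong solution exists. This process avoids the directions in which $g$ varies rapidly. We will compare $\bar{\mathbf r}$ with the observation $\mathbf z=\mathbf u+\mathbf Z_s$.

*Control along the path.* Let $\mathbf B'$ be an independent copy of $\mathbf B$. For $q\le s$, put
$$
\mathbf Z'=\int_0^q(I-\Gamma_p^2)^{1/2}d\mathbf B'_p+\mathbf B'_s-\mathbf B'_q .
$$
By Lévy's characterisation, $\mathbf Z_q+\mathbf Z'$ has the law of $\mathbf B_s$, conditionally on $(\mathbf t,\boldsymbol\nu_0)$. Given also the path of $\mathbf B$, the vector $\mathbf Z'$ is Gaussian and invariant under multiplication by a complex phase. The sub-mean inequality therefore gives
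$$
\mathbb E\chi(\mathbf u+\mathbf Z_q)\le\mathbb E\chi(\mathbf u+\mathbf B_s)
$$
for every non-negative plurisubharmonic function $\chi$.

The function $\|\nabla g\|^2$ is plurisubharmonic. So is $\psi$, since by the Cauchy–Binet formula it is the logarithm of a sum of squared moduli of entire functions. Thus, for all $q\le s$,
$$
\mathbb E\psi(\mathbf u+\mathbf Z_q)\le\Psi,\qquad\mathbb E\|\nabla g(\mathbf u+\mathbf Z_q)\|^2\le KnP. \tag{16}
$$
For $q<s'$, the singular value decomposition of $\nabla g$ gives
$$
\|\nabla g\,\Gamma_q\|^2\le\psi/a,\qquad0\le n-\|\Gamma_q\|^2\le\psi,\qquad\|I-\Gamma_q\|^2\le\psi/2. \tag{17}
$$

*The observation $\mathbf z$ nearly determines $g(\mathbf u)$.* Since $g$ is holomorphic, Itô's formula has no second-order term, and $g(\mathbf z)-g(\mathbf u)=\int_0^s\nabla g\,\Gamma_q\,d\mathbf B_q$. By (16) and (17),
$$
\mathbb E|g(\mathbf z)-g(\mathbf u)|^2\le2s\Psi/a+Kn/P .
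$$
The noise $\boldsymbol\nu$ is independent of $(\mathbf t,\mathbf u,\mathbf z)$, so the Gaussian maximum-entropy bound gives
$$
I(\mathbf t;\bar{\mathbf r}|\mathbf z)\le h\big(\bar{\mathbf r}-\operatorname{Re}g(\mathbf z)\big)-h(\boldsymbol\nu)\le s\Psi/a+Kn/P. \tag{18}
$$

*The added noise is nearly Gaussian.* By stochastic Fubini,
$$
\mathbf Z_s=\mathbf B_s+\int_0^s\mathbf v_q\,dq,\qquad\mathbf v_q=\int_0^q\frac{\Gamma_p-I}{s-p}\,d\mathbf B_p .
$$
The last integrand is bounded because it vanishes for $p\ge s'$. Itô's isometry, (16) and (17) give
$$
\frac12\,\mathbb E\int_0^s|\mathbf v_q|^2dq=\int_0^{s'}\frac{\mathbb E\|I-\Gamma_p\|^2}{s-p}\,dp\le\Psi\ln P .
$$
Let $p_1$ be the Gaussian density of $\boldsymbol\nu_0+\mathbf B_s$ on $\mathbb C^n$. Apply Girsanov's bound conditionally on $(\mathbf t,\boldsymbol\nu_0)$, and then data processing. The relative entropy of the law of $\mathbf z-\mathbf t$ given $\mathbf t$, with respect to $p_1$, is on average at most $\Psi\ln P$.

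Let $p_2$ be obtained from $p_1$ by raising the variance of each real coordinate from $\lambda+s$ to $P+\lambda+s$. The process $\mathbf Z$ is centred given $(\mathbf t,\boldsymbol\nu_0)$, so (16) and (17) give
$$
\mathbb E|\operatorname{Re}\mathbf z|^2\le n(P+\lambda+s),\qquad\mathbb E|\operatorname{Re}\mathbf z-\mathbf t|^2\ge n(\lambda+s)-s\Psi .
$$
We use $p_2$ as a reference output density. The factors involving $\operatorname{Im}\mathbf z$ cancel between $p_1$ and $p_2$, and
$$
I(\mathbf t;\mathbf z)\le\Psi\ln P+\mathbb E\ln\frac{p_1(\mathbf z-\mathbf t)}{p_2(\mathbf z)}\le\frac n2\ln\Big(1+\frac P{\lambda+s}\Big)+\Psi\Big(\ln P+\frac12\Big). \tag{19}
$$

Finally, $I(\mathbf t;\bar{\mathbf r})\le I(\mathbf t;\mathbf z)+I(\mathbf t;\bar{\mathbf r}|\mathbf z)$. We have $\lambda+s=\lambda\cosh^2\tau$, $\ln P\le KN$ and $s/a\le K(N\tau)^2e^{2N\tau}\le Ke^{3N\tau}$. The claim follows from (18), (19) and Lemma 4. ∎

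**Completion of the proof of Theorem 2.** The logarithmic term in Lemma 5 is at most $\mathcal C_*+\omega/2-\ln\cosh\tau+K/P$, and $\ln\cosh\tau\ge\tau^2/4$ for $\tau\le1$. Together with (12), this gives
$$
\frac{\tau^2}4-\frac\omega2\le KN^3e^{3N\tau}\Big(\mathcal G+\frac KP\Big),\qquad0<\tau\le\min\{1,\tau_0/20\}.
$$

For $\omega=0$, take $\tau=1/N$. Then $\mathcal G+K/P\ge cN^{-5}$.

For $\omega>0$, take $\tau=2\sqrt\omega$. This is allowed if $\omega\le\omega_0:=\min\{1/4,(\tau_0/60)^2\}$, and it gives
$$
\mathcal G+K/P\ge c\,\omega N^{-3}P^{-24\sqrt\omega/\tau_0}.
$$
Since $25\sqrt\omega/\tau_0<1/2$, it follows that $\mathcal G-P^{-1/2}\ge P^{-25\sqrt\omega/\tau_0}$ for large $P$.

In both cases the bound is uniform in the code and in its length. Equation (11) and Fano's inequality now give the upper bounds on $\mathcal C_{\rm LA}$. ∎

## V. Conclusions

For unit gains and fixed noise ratios, the capacity of the relay array with global noise is $\frac12\ln(P\min\{1/\lambda,4\})+o(1)$ as $P$ and $L$ grow. This limit does not depend on the local noise and is not improved by look-ahead. It is reached by relays that demodulate a coarse digit at once and leave the decoding of the fine digit to their average.

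When there is local noise and $L\ge P^2$, the same averaging limits the speed of convergence, because it makes the response of the array analytic. At $\lambda=1/4$, the SNR needed to come within $\epsilon$ of $\mathcal C_*$ is exponential in a power of $1/\epsilon$. Slightly below this point the gap is bounded on both sides by powers of $P$, with exponents that tend to zero as $\lambda\to1/4$.

The exponents in our upper and lower bounds do not match. We have not proved a lower bound on the gap for $\lambda>1/4$, or for arrays with $L<P^2$. The results also leave open the best relay strategy at the low rates considered in [4].
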